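# A Short Convergence Proof for the Two-Stage Seesaw Process

Claude

*Autonomous unpublished manuscript*

**Abstract** The seesaw process lowers a loss function by updating two groups of parameters in turn. Spall's main theorem asserts that the loss converges to its global minimum when it is continuous on a compact convex set, every nonoptimal point can be improved in one group, and at least one update per iteration is optimal up to a vanishing error. The published proof relies on two further conditions: neither group is permanently neglected, and a one-group move from a limit point can be approximated from nearby points. We show that the statement is false if either is omitted. With both made explicit, we prove the theorem by passing to the limit in two inequalities along one subsequence. Convexity and strict descent are not needed. The companion theorem on fractional improvement follows, under the same conditions, by a substitution.

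**Keywords** Alternating optimization · Block coordinate optimization · Inexact minimization · Nondifferentiable

## 1 Introduction

A joint minimization problem is often attacked by splitting the parameters into two subvectors and improving each while the other is frozen. Spall [1] calls this the seesaw process. His main result, Theorem 3.1 of [1], concerns convergence to a global minimum when the loss is merely continuous and the updates are inexact.

This paper gives a short direct proof. We look at an iterate that comes just after an accurate update of the second subvector and just before an accurate update of the first. Both updates give information about that one iterate, and so a limit of such iterates cannot be improved in either subvector.

Read literally, the statement in [1] is false. We prove it under two conditions, (F) and (S) below, which make explicit what the published proof takes for granted. Condition (F) says that each subvector is updated accurately infinitely often. Condition (S) concerns the constraints, and it is automatic when the subvector minima are unconstrained or the constraint set is a product. Section 4 shows that neither condition can be dropped.

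## 2 Background and Related Literature

The proof in [1] is the only one we know for the theorem in this inexact form. It argues by contradiction, translating an improving move from a limit point to nearby iterates and controlling the errors with two auxiliary constants and two index thresholds. The second subvector is left to analogy. That case needs care, because the second update at iteration $k$ starts from an intermediate point, which need not approach the same limit as the $k$th iterate. The proof below treats both subvectors together and needs none of these estimates.

The closest earlier arguments concern exact minimization. Oberhofer and Kmenta [2] obtain blockwise optimality of the accumulation points of two-block alternation. Grippo and Sciandrone [3] prove stationarity for two blocks and a smooth loss without requiring unique block minimizers. Tseng [4] treats nondifferentiable losses under a uniqueness requirement on all but two blocks. The idea of using the updates on both sides of an iterate comes from this literature, and for exact minimization on a product set our proof reduces to the classical argument. Our addition is a choice of subsequence that lets the same comparison work when the updates are inexact and only one of them, on an irregular schedule, is controlled at each iteration.

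Passing to the limit against a fixed competitor is also standard. Razaviyayn et al. [5, Theorem 3] do so for a greedy rule that examines every block at every step. Condition (S) is inner semicontinuity of the sections of the constraint set, which is a familiar requirement for Gauss–Seidel methods with coupled constraints (e.g., Nie et al. [6]). None of these results is invoked in our proofs.

Let us fix notation. Write $\theta=(x,y)\in\mathbb R^p$, where $x$ and $y$ are the subvectors called $\theta^{(1)}$ and $\theta^{(2)}$ in [1]. For a loss $L$ that is continuous on a nonempty compact set $\Theta$, put

$$
L^*:=\min_{\theta\in\Theta}L(\theta),\qquad \Theta^*:=\{\theta\in\Theta: L(\theta)=L^*\}.
$$

## 3 Algorithm and Convergence Analysis

### 3.1 Seesaw Algorithm

The subvector minima in [1] are written without constraints, although one may also understand them as taken within $\Theta$. To cover both readings, let $L$ be defined on a set $D$ with $\Theta\subseteq D\subseteq\mathbb R^p$, and put

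$$
m_1(y):=\inf\{L(u,y):(u,y)\in D\},\qquad m_2(x):=\inf\{L(x,v):(x,v)\in D\}.
$$

The two readings are $D=\mathbb R^p$ and $D=\Theta$.

A *seesaw sequence* consists of points $\theta_k=(x_k,y_k)\in\Theta$, $k=0,1,2,\ldots$, such that $(x_{k+1},y_k)\in D$ and

$$
L(\theta_{k+1})\le L(x_{k+1},y_k)\le L(\theta_k). \tag{1}
$$

Given nonnegative numbers $\alpha_k\to0$, the accuracy conditions for the two stages at index $k$ are

$$
L(x_{k+1},y_k)\le m_1(y_k)+\alpha_k, \tag{2a}
$$

$$
L(x_{k+1},y_{k+1})\le m_2(x_{k+1})+\alpha_k. \tag{2b}
$$

These are (4a) and (4b) of [1], with the two tolerances there replaced by their maximum. The two conditions mentioned in Sect. 1 are as follows.

**(F)** Each of (2a) and (2b) holds for infinitely many $k$.

**(S)** Whenever points $(a_j,b_j)\in\Theta$ converge to $(x,y)$ and $(u,y),(x,v)\in\Theta$, there exist $u_j\to u$ and $v_j\to v$ with $(u_j,b_j),(a_j,v_j)\in D$.

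If $D$ or $\Theta$ is a product set, and in particular if $D=\mathbb R^p$, then (S) holds with $u_j=u$ and $v_j=v$.

### 3.2 Convergence Analysis

Theorems 3.1 and 3.2 below correspond to the theorems with the same numbers in [1].

**Theorem 3.1** *Let $\Theta$ be compact and let $L:D\to\mathbb R$ be continuous at every point of $\Theta$. Suppose that from each point of $\Theta\setminus\Theta^*$, a point of $\Theta$ with smaller loss can be reached by changing one subvector. Let $\{\theta_k\}$ be a seesaw sequence satisfying at least one of (2a) and (2b) at each $k$, and assume (F) and (S). Then $L(\theta_k)\to L^*$. If $\Theta^*=\{\theta^*\}$, then also $\theta_k\to\theta^*$.*

**Remark 3.1** Two hypotheses of [1] are absent: convexity of $\Theta$, and strict decrease of the loss whenever a subvector changes.

*Proof* By (1), $L(\theta_k)$ decreases to a limit $L'\ge L^*$.

Call $k$ a *switch* if (2b) holds at $k-1$ and (2a) holds at $k$. If (2b) holds at $n$, the first $k>n$ at which (2a) holds is a switch, because every index in between must satisfy (2b). So (F) provides infinitely many switches. By compactness, $\theta_k$ converges along a sequence of switches to some $(x,y)\in\Theta$, and $L(x,y)=L'$ by continuity.

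Let $(u,y),(x,v)\in\Theta$, and take $u_k\to u$ and $v_k\to v$ along this sequence as in (S). At these switches, (1), (2a) and (2b) give

$$
\begin{aligned}
L'&\le L(x_{k+1},y_k)\le L(u_k,y_k)+\alpha_k\longrightarrow L(u,y),\\
L'&\le L(x_k,y_k)\le L(x_k,v_k)+\alpha_{k-1}\longrightarrow L(x,v).
\end{aligned} \tag{3}
$$

Thus no change of one subvector improves $(x,y)$. Hence $(x,y)\in\Theta^*$ and $L'=L^*$.

Every cluster point of $\{\theta_k\}$ therefore lies in $\Theta^*$. If $\Theta^*=\{\theta^*\}$, this bounded sequence has $\theta^*$ as its only cluster point and so converges to it. □

The second theorem replaces the tolerances by the requirement that a stage achieve a fixed fraction $\gamma\in(0,1]$ of the available improvement:

$$
L(\theta_k)-L(x_{k+1},y_k)\ge\gamma\,[L(\theta_k)-m_1(y_k)], \tag{4a}
$$

$$
L(x_{k+1},y_k)-L(\theta_{k+1})\ge\gamma\,[L(x_{k+1},y_k)-m_2(x_{k+1})]. \tag{4b}
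$$

These are (11a) and (11b) of [1] with denominators cleared. There they are handled by a second round of estimates, but a substitution is enough.

**Theorem 3.2** *Theorem 3.1 remains true when (2a) and (2b) are replaced by (4a) and (4b), both in its statement and in (F).*

*Proof* Put $\alpha_k=[L(\theta_k)-L(\theta_{k+1})]/\gamma$. This is nonnegative and tends to zero, since $L(\theta_k)$ is nonincreasing and bounded below. If (4a) holds, then (1) gives

$$
L(x_{k+1},y_k)-m_1(y_k)\le L(\theta_k)-m_1(y_k)\le\alpha_k .
$$

If (4b) holds, then (1) gives

$$
L(\theta_{k+1})-m_2(x_{k+1})\le L(x_{k+1},y_k)-m_2(x_{k+1})\le\alpha_k .
$$

So (4a) implies (2a), (4b) implies (2b), and Theorem 3.1 applies. □

### 3.3 Comments on the Theorem Conditions

The convergence proofs are now complete. The rest of the paper relates (F) and (S) to the statement in [1].

That statement asks for only one accuracy condition at each iteration. Its proof, however, invokes whichever one it needs at all late indices of a subsequence, and so treats both as available. Condition (F) asks for less. It allows either accuracy condition to fail over arbitrarily long stretches.

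Displays (7) and (9) of [1] evaluate $L$ at the translated point $(x_k+u-x,\,y_k)$ and use that point as a competitor in the subvector minimization. This presupposes that the point lies in $D$, which is the requirement in (S) with the particular choice $u_k=x_k+u-x$. Allowing other choices also covers common coupled constraints. The following fact is standard (see [6] for polyhedra and balls), and we include a proof for completeness.

**Proposition 3.1** *Let $\Theta$ be compact and convex. Condition (S) holds for every $D\supseteq\Theta$ if $\Theta$ is a polytope, or if every open segment between distinct points of $\Theta$ lies in the interior of $\Theta$.*

*Proof* Let $z_j\to z$ in $\Theta$, and let $z+\Delta\in\Theta$, where $\Delta$ changes only one subvector. We may assume $\Delta\ne0$. For fixed $\lambda\in(0,1)$, we claim that $z_j+\lambda\Delta\in\Theta$ for all large $j$.

In the second case this holds because $z+\lambda\Delta$ is an interior point. For a polytope, consider each of its finitely many defining inequalities $c^T\theta\le d$. If $c^T\Delta\le0$, adding $\lambda\Delta$ preserves the inequality. If $c^T\Delta>0$, the inequality is strict at $z+\lambda\Delta$ and so holds nearby.

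By the claim, the largest $\lambda_j\in[0,1]$ with $z_j+\lambda_j\Delta\in\Theta$ tends to $1$. The points $z_j+\lambda_j\Delta$ are those required by (S). □

## 4 Counterexamples

Each example satisfies all the printed hypotheses of [1, Theorem 3.1], including convexity and strict descent, and one of (F) and (S). In each, the loss fails to converge to $L^*$.

### 4.1 A Neglected Subvector

Let $\Theta=[0,1]^2$ and $L(x,y)=x^2+y^2$, with either $D=\Theta$ or $D=\mathbb R^2$. Condition (S) holds, and every point other than the origin can be improved in one coordinate.

Take $\theta_k=(2^{-k},1)$. At every iteration the first subvector changes, strictly lowers the loss, and satisfies (2a) with $\alpha_k=4^{-k-1}$. The second subvector never changes. Then $L(\theta_k)\to1$, whereas $L^*=0$. So (F) cannot be dropped, even if every subvector that changes must satisfy its accuracy condition.

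### 4.2 Exact Minimization with Coupled Constraints

This example is built on an oblique cone, a familiar convex set whose sections vary discontinuously. Let $x=(s,t)$ and $y=(q,r)$, and define

$$
D=\Theta=\Big\{(s,t,q,r):\ |s|\le1,\ \ 0\le t\le1,\ \ \sqrt{(q-t)^2+r^2}\le1-t\Big\},
$$

$$
L(s,t,q,r)=(s-r)^2-q-t .
$$

The set is compact and convex, and the loss is a convex quadratic. On $\Theta$ we have $|r|\le1$ and $q\le1$, and $q=1$ forces $r=0$. Hence $L^*=-2$, attained only at $(0,1,1,0)$.

Every other point of $\Theta$ can be improved in one subvector:

- If $s\ne r$, replace $s$ by $r$.
- If $s=r$ and $q<1$, move $(q,r)$ a fraction $\lambda$ of the way to $(1,0)$. This is feasible because $(s,t,1,0)\in\Theta$. The loss changes by $\lambda^2r^2-\lambda(1-q)$, which is negative for small $\lambda>0$.
- If $s=r$ and $q=1$, the point is $(0,t,1,0)$ with $t<1$. Replace $t$ by $1$.

Now start at $(1,0,3/5,4/5)$ and minimize exactly in both stages, so that (2a) and (2b) always hold with $\alpha_k=0$. We show by induction that every iterate satisfies

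$$
t=0,\qquad q^2+r^2=1,\qquad 0<r<s\le1. \tag{5}
$$

The initial point does. At a point satisfying (5), the cone constraint on the new value of $t$ reduces to $t(1-q)\le0$, and $q<1$. The first stage therefore keeps $t=0$ and replaces $s$ by $r\in(0,1)$.

The second stage then minimizes over the unit disk. It sets $q=\sqrt{1-r^2}$, where the new $r$ minimizes the strictly convex function

$$
\varphi(r)=(s-r)^2-\sqrt{1-r^2},\qquad -1\le r\le 1 .
$$

Since $\varphi'(0)=-2s<0$ and $\varphi'(s)=s/\sqrt{1-s^2}>0$, the new $r$ lies in $(0,s)$. This restores (5).

Each stage moves to a unique minimizer different from the current point, so the descent is strict. Nevertheless $t=0$ throughout, and thus $L(\theta_k)\ge-1>L^*$ for all $k$. So (S) cannot be dropped. It fails here because $t=1$ is feasible at $y=(1,0)$, while only $t=0$ is feasible at the other points of the unit circle.

## 5 Concluding Remarks

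Under (F) and (S), the seesaw convergence theorem reduces to the two inequalities in (3), and its fractional-improvement version is a special case. The argument is specific to two subvectors, since an iterate is adjacent to only two updates. With three or more subvectors, even exact cyclic minimization can approach a cycle of nonstationary points (Powell [7]), and we make no claim about the multistage corollaries in [1].
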